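# NON-RANDOMIZED LIMIT THEOREMS FOR REGULAR STATIONARY RANDOM PROCESSES AND FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davydov and Tempelman obtained a central limit theorem (CLT) for all ergodic homogeneous random fields with finite variance by observing them at random points. We determine which *non-random* linear statistics satisfy the CLT for all *regular* fields on $\mathbb Z^m$ or $\mathbb R^m$ with a given spectral density. Regular fields include the processes with trivial remote past and all equivariant functions of independent noise. The criterion is necessary and sufficient: the statistics must be asymptotically uncorrelated with the individual values of the field, and their transfer functions must satisfy a Lindeberg condition with respect to the spectral measure. No mixing rate and no moment above the second are used.

We deduce the CLT along the cubes for regular sequences with square-summable covariances, and an invariance principle for regular sequences with weights $e^{2\pi i\alpha t^2}$, where $\alpha$ is badly approximable. We also obtain the CLT over large balls in $\mathbb R^m$, $m\ge2$, for regular fields and point processes whose variance grows like the surface area. On $\mathbb Z^m$, no non-random linear statistics satisfy the CLT for all ergodic fields with constant spectral density.

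## 1. Preliminaries

### 1.1. Short review of the article

The basic randomized CLT of Tempelman [22] and of Davydov and Tempelman [7] holds conditionally on the sample function. The normal law in it is therefore created by the random points. We ask when the fluctuations of the field itself are normal, if its spectrum is given and nothing quantitative is known about its dependence. For linear statistics of regular fields the answer is a theorem of Lindeberg–Feller type.

In §2 a regular field is expanded in martingale differences, and an entropy estimate is proved. The spectral Lindeberg condition is introduced in §3.

§4 contains the main result, the criterion for asymptotic normality (Theorem 1). We also show that the normal limit is independent of all narrow-band statistics (Theorem 2), and we find how much of it survives when the Lindeberg condition fails (Theorem 3). Subsection 4.4 treats non-random sampling on $\mathbb Z^m$, and Subsection 4.5 the invariance principle on $\mathbb Z$.

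In §5 we consider integrals of regular fields over dilations of a smooth, positively curved convex body in $\mathbb R^m$, $m\ge 2$. When normalized by the square root of the surface area, they either are asymptotically normal or escape to infinity in probability.

The Appendix shows that on $\mathbb Z^m$ randomization cannot be removed for the class of all ergodic fields. Rates of convergence and empirical processes are not studied here.

### 1.2. The "time" set and the frequency set

Throughout, $T$ is $\mathbb Z^m$ or $\mathbb R^m$, with the counting or the Lebesgue measure $\lambda$. The cube $Q=[-\frac12,\frac12)^m$ is identified with the torus. The frequency set $\hat T$ is $Q$ in the first case and $\mathbb R^m$ in the second. We write
$$e(x)=e^{2\pi ix},\qquad \hat w(\xi)=\int_T w(t)e(t\cdot\xi)\,\lambda(dt).$$
The lattice $\mathbb Z^m$ is ordered lexicographically, and $t^-=t-(0,\dots,0,1)$ is the predecessor of $t$.

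### 1.3. Random fields

Let $\{\gamma_t,\ t\in T\}$ be a measurable group of measure preserving transformations of a standard probability space $(\Omega,\mathcal F,P)$. Put $U_tY=Y\circ\gamma_t$. We consider real fields $X(t)=U_tX(0)$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. The space of centered square-integrable random variables is denoted by $L_0^2$.

**Definition 1.** The group, and every field generated by it, is *regular* if there is a $\sigma$-field $\mathcal M$ such that the $\sigma$-fields $\mathcal M_t=\gamma_t^{-1}\mathcal M$, $t\in\mathbb Z^m$, increase with $t$ and
$$L_0^2=\bigoplus_{t\in\mathbb Z^m}U_t\mathcal D,\qquad \mathcal D:=L^2(\mathcal M_0)\ominus L^2(\mathcal M_{0^-}).\tag{1}$$

**Example 1.** A stationary process with trivial remote past is regular: take $\mathcal F=\sigma(X)$ and $\mathcal M=\sigma(X(t),\ t\le0)$. This covers all strongly mixing processes, with arbitrary rates.

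**Example 2.** Equivariant functions of an i.i.d. family, of white noise, or of countably many independent Poisson processes are regular. Let $\mathcal M$ be generated by the noise in the cubes $Q+t$, $t\le0$. Products of centered functions of the noise in distinct cubes span $L_0^2$, and each product lies in some $U_t\mathcal D$.

**Example 3.** Suppose that the action of $\mathbb Z^m$ has completely positive entropy. By the theorems of Rokhlin and Sinai [20] ($m=1$) and Kamiński [13], one can choose $\mathcal M$ so that the $\mathcal M_t$ increase, generate $\mathcal F$, have trivial intersection, and satisfy $\bigvee_{t\in A}\mathcal M_t=\bigcap_{t\notin A}\mathcal M_t$ for every initial segment $A$ without a largest element. Martingale convergence, applied to one coordinate after another, gives (1). This example is not used in the proofs.

### 1.4. Linear statistics

Let $F$ be the spectral measure of $X$, so that $\operatorname{Cov}(X(t),X(0))=\int e(t\cdot\xi)F(d\xi)$. Let $\zeta$ be the linear isometry of $L^2(F)$ into the complex space $L_0^2$ which sends $e(t\cdot\xi)$ to $X(t)-\mu$.

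A *linear statistic* is a random variable $\zeta(g)$ with $g(-\xi)=\overline{g(\xi)}$. It is real, and $g$ is called its *transfer function*. For example,
$$\int_T w(t)(X(t)-\mu)\,\lambda(dt)=\zeta(\hat w).$$

### 1.5. Notation and terminology

- $\Longrightarrow$ denotes convergence in distribution.
- $N(0,s^2)$ is the centered normal law with variance $s^2\ge0$.
- $C$ denotes constants which do not depend on $n$.
- Uniform integrability on $Q$ refers to the Lebesgue measure.

## 2. Martingale expansion of a regular field

Let the group be regular. Bounded random variables are dense in $\mathcal D$, so $\mathcal D$ has an orthonormal basis $D_1,D_2,\dots$ of bounded real random variables. For $Y\in L_0^2$ put
$$\Phi_jY(\theta)=\sum_{t\in\mathbb Z^m}E[Y\,U_tD_j]\,e(t\cdot\theta),\qquad\theta\in Q.$$
By (1), $\Phi=(\Phi_j)_j$ is an isometry into $L^2(Q;\ell^2)$. It turns $U_t$, $t\in\mathbb Z^m$, into multiplication by $e(t\cdot\theta)$. We note three consequences.

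First, the lattice field $(U_tY)_{t\in\mathbb Z^m}$ has the spectral density $\varphi_Y=\sum_j|\Phi_jY|^2$. For non-centered $Y$ we put $\varphi_Y=\varphi_{Y-EY}$. The image of $F$ on the torus is thus absolutely continuous. Hence $F$ has a density, which we denote by $f$.

Second, let $g$ be bounded and vanish outside $Q+K$, where $K\subset\mathbb Z^m$ is finite ($K=\{0\}$ if $T=\mathbb Z^m$). Then
$$\Phi\zeta(g)(\theta)=\sum_{k\in K}g(\theta+k)\,\Phi\zeta(\mathbf 1_{Q+k})(\theta).\tag{2}$$
This is clear if $g$ is a trigonometric polynomial on each cube $Q+k$. The general case follows by bounded almost everywhere approximation.

Third, let $c_n$ be functions on $\mathbb Z^m$ with $\sup_n\|c_n\|_1<\infty$ and $\|c_n\|_\infty\to0$. Then $\hat c_n$ is uniformly bounded and tends to $0$ in $L^2(Q)$. Therefore
$$E\Big|\sum_tc_n(t)U_tY\Big|^2=\int_Q|\hat c_n|^2\varphi_Y\to0,\qquad Y\in L_0^2.\tag{3}$$

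The next lemma estimates the drift which the martingale differences acquire when a noisy copy of another field is revealed. Bounding such a drift by entropy is an idea from the theory of enlargement of filtrations; see Yor [25].

**Lemma 1.** *Let $V\in L^2$ be real, let $0<\delta\le1$, and let $\beta>\delta^{-2}\int_Q\log(1+\varphi_V)$. For a cube $\Lambda\subset\mathbb Z^m$ put*
$$Y=(Y(t))_{t\in\Lambda},\qquad Y(t)=U_tV+\delta Z_t,$$
*where the $Z_t$ are i.i.d. standard normal and independent of $\mathcal F$. If $\Lambda$ is large enough, then for every bounded real $D\in\mathcal D$*
$$\sum_{t\in\mathbb Z^m}E\big(E[U_tD\mid\mathcal M_{t^-}\vee\sigma(Y)]\big)^2\le\|D\|_\infty^2\,\beta\,|\Lambda|.\tag{4}$$

*Proof.* Let $\Sigma$ be the covariance matrix of $(U_tV)_{t\in\Lambda}$. For a $\sigma$-field $\mathcal G\subset\mathcal F$, let $h(\mathcal G)$ be the conditional differential entropy of $Y$ given $\mathcal G$. It decreases as $\mathcal G$ grows. It is at least the entropy of $(\delta Z_t)_{t\in\Lambda}$, and at most that of a normal vector with covariance $\Sigma+\delta^2I$. So all its values lie in an interval of length $\frac12\log\det(I+\delta^{-2}\Sigma)$.

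We have $E[U_tD\mid\mathcal M_{t^-}]=0$. Apply Pinsker's inequality to the conditional laws of $U_tD$ given $\mathcal M_{t^-}\vee\sigma(Y)$ and given $\mathcal M_{t^-}$. It bounds the $t$-th term of (4) by a conditional mutual information:
$$2\|D\|_\infty^2\,I(U_tD;Y\mid\mathcal M_{t^-})\le2\|D\|_\infty^2\big(h(\mathcal M_{t^-})-h(\mathcal M_t)\big).$$
Since $\mathcal M_s\subset\mathcal M_{t^-}$ for $s<t$, the sum in (4) is at most $\|D\|_\infty^2\log\det(I+\delta^{-2}\Sigma)$.

Let $\Lambda=\{1,\dots,L\}^m$. For each $\theta$ the vectors $L^{-m/2}\big(e(t\cdot(\theta+k/L))\big)_{t\in\Lambda}$, $k\in\Lambda$, form an orthonormal basis. In this basis the diagonal entries of $\Sigma$ are $\varphi^{(L)}(\theta+k/L)$, where $\varphi^{(L)}$ is the Fejér mean of $\varphi_V$. Hadamard's inequality and integration over $\theta$ give
$$|\Lambda|^{-1}\log\det(I+\delta^{-2}\Sigma)\le\int_Q\log(1+\delta^{-2}\varphi^{(L)})\le\delta^{-2}\int_Q\log(1+\varphi^{(L)}).$$
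As $\varphi^{(L)}\to\varphi_V$ in $L^1(Q)$, the right side is less than $\beta$ for large $L$. ∎

## 3. Spectral Lindeberg condition

Let $S_n=\zeta(g_n)$ be linear statistics. We use a *negligibility condition*,
$$\lim_{n\to\infty}\ \sup_{t\in T}\Big|\int g_n(\xi)e(-t\cdot\xi)\,F(d\xi)\Big|=0,\tag{N}$$
and the *spectral Lindeberg condition*,
$$\lim_{L\to\infty}\ \sup_n\int_{\{|g_n|>L\}}|g_n|^2\,dF=0.\tag{L}$$

Both depend on the field only through $F$. Condition (N) says that $\sup_t|\operatorname{Cov}(S_n,X(t))|\to0$. Condition (L) says that the variances of the $S_n$ are bounded, and that no fixed amount of variance comes from frequency sets of vanishing spectral measure.

**Lemma 2.** *Let $X$ be regular, let* (N) *and* (L) *hold, and put $v_{n,j}(t)=E[S_nU_tD_j]$. Then:*

*a) $\|v_{n,j}\|_\infty\to0$ for each $j$;*

*b) $\sup_n\sum_{j>J}\|v_{n,j}\|_2^2\to0$ as $J\to\infty$;*

*c) for each $j$ the functions $|\hat v_{n,j}|^2$, $n\in\mathbb N$, are uniformly integrable.*

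*Proof.* The range of $\zeta$ is shift invariant. So in the definition of $v_{n,j}$ we may replace $D_j$ by its projection onto this range. The projection is an $L^2$-limit of finite linear combinations of the variables $X(s)-\mu$. Since the variances of the $S_n$ are bounded, (N) gives a).

Fix $\varepsilon>0$. By (L) and the finiteness of $F$, there are $L$ and a finite set $K$ such that
$$g_n'=g_n\mathbf 1_{\{|g_n|\le L\}}\mathbf 1_{Q+K}$$
satisfies $\|g_n-g_n'\|_{L^2(F)}\le\varepsilon$ for all $n$. Thus $(\hat v_{n,j})_j=\Phi S_n$ lies within $\varepsilon$ of $\Phi\zeta(g_n')$ in $L^2(Q;\ell^2)$. By (2),
$$|\Phi_j\zeta(g_n')|\le\phi_j:=L\sum_{k\in K}|\Phi_j\zeta(\mathbf 1_{Q+k})|,\qquad\sum_j\|\phi_j\|_2^2<\infty.$$
The functions $\phi_j$ do not depend on $n$, and $\varepsilon$ is arbitrary. This proves b) and c). ∎

**Definition 2.** Let $\int|g_n|^2dF=1$. The sequence $g_n$ has *defect* $\kappa$ if
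$$\kappa(L)=\lim_n\int_{\{|g_n|>L\}}|g_n|^2dF$$
exists for all $L\in\mathbb N$, and $\kappa=\lim_L\kappa(L)$.

By the diagonal procedure, every normalized sequence has a subsequence with a defect. If (L) fails, the subsequence can be chosen with $\kappa>0$.

**Lemma 3.** *Let $g_n$ satisfy* (N) *and have defect $\kappa$. There are symmetric sets $E_n$ with $F(E_n)\to0$ and $\int_{E_n}|g_n|^2dF\to\kappa$, such that the functions $g_n\mathbf 1_{E_n^c}$ satisfy* (N) *and* (L).

*Proof.* Put $E_n=\{|g_n|>L_n\}$, where $L_n\to\infty$ so slowly that $\int_{E_n}|g_n|^2dF\to\kappa$. Then $F(E_n)\le L_n^{-2}$. Also $\int_{E_n}|g_n|\,dF\le L_n^{-1}$, so (N) is preserved. Finally,
$$\int_{\{L<|g_n|\le L_n\}}|g_n|^2dF\to\kappa(L)-\kappa,$$
and the right side tends to $0$ as $L\to\infty$. This gives (L). ∎

## 4. The Central Limit Theorem for linear statistics

### 4.1. On the CLT

Regularity and a good spectrum do not imply the CLT for ordinary sums. Herrndorf [11] constructed an uncorrelated strongly mixing counterexample, and many others can be found in [3]. Positive results therefore impose further conditions on the dependence. The martingale method of Gordin [9] uses bounds on conditional expectations; for weighted sums see Peligrad and Utev [18]. Volný, Woodroofe and Zhao [24] studied ordinary sums by expanding them in a basis of martingale differences, a device that we also use.

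The closest earlier result is due to Peligrad and Wu [19]. They proved that the Fourier sums of a regular sequence with finite variance are asymptotically normal at almost every frequency. Related theorems were obtained by Cohen and Conze [5] and, for random measures with completely positive entropy, by Björklund [2]. In these theorems the exceptional set of frequencies depends on the process. The criterion below concerns an arbitrary prescribed sequence of linear statistics, and it is also necessary.

### 4.2. Main results of this section

**Theorem 1.** *Let $f\ge0$ be an even integrable function on $\hat T$, let $F(d\xi)=f(\xi)d\xi$, and let $g_n$ be transfer functions with $\int|g_n|^2dF=1$. The following are equivalent:*

*a) $\zeta(g_n)\Longrightarrow N(0,1)$ for every regular field with spectral density $f$;*

*b) conditions* (N) *and* (L) *hold.*

The sufficiency is a special case of a stronger statement. Call a sequence of real random variables $V_n\in L^2(\Omega)$ *narrow-band* if
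$$\int_Q\log(1+\varphi_{V_n})\to0.$$
The $V_n$ need not be linear in $X$. For example, the sums $a_n^{-1}\sum_{t\in\{1,\dots,n\}^m}U_tY$ are narrow-band for every real $Y\in L^2$ and every $a_n\to\infty$. Indeed, their spectral densities are at most $a_n^{-2}\varphi_Y(\theta)\prod_i\sin^{-2}(\pi\theta_i)$, and dominated convergence applies.

**Theorem 2.** *Let $X$ be regular, let $S_n=\zeta(g_n)$ satisfy* (N) *and* (L), *and put $s_n^2=ES_n^2$. For every narrow-band sequence $V_n$ and all real $u,v$,*
$$Ee^{iuS_n+ivV_n}-e^{-u^2s_n^2/2}\,Ee^{ivV_n}\to0.\tag{5}$$

When (L) fails, the defect measures how much normality can be lost.

**Theorem 3.** *In the setting of Theorem 1, let $g_n$ satisfy* (N) *and have defect $\kappa$.*

*a) There is a regular field with spectral density $f$ for which $\zeta(g_n)\Longrightarrow N(0,1-\kappa)$ along a subsequence.*

*b) If $T=\mathbb R^m$, assume also that $\sup_n\int_{|\xi|>L}|g_n|^2dF\to0$ as $L\to\infty$. Then, for every regular field with spectral density $f$, each subsequential limit law of $\zeta(g_n)$ has the form $N(0,1-\kappa)*\nu$, where $\nu$ has second moment at most $\kappa$.*

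The following special case of Corollary 1 illustrates the criterion. It applies, in particular, to Herrndorf's sequence.

*If a stationary sequence has finite variance, trivial remote past and square-summable covariances, then*
$$\frac{X(1^3)+X(2^3)+\dots+X(n^3)-n\mu}{\sqrt n}\Longrightarrow N(0,\sigma^2).$$

### 4.3. Proofs

*Proof of Theorem 2.*

**Step 1.** We have $S_n=\sum_j\sum_tv_{n,j}(t)U_tD_j$. By Lemma 2 b), it suffices to prove (5) for the sum over $j\le J$, with $J$ fixed and with $s_n^2$ replaced by the variance of that sum.

Choose positive $\delta_n\to0$ and $\beta_n\to0$ with $\delta_n\le 1$ and $\beta_n>\delta_n^{-2}\int_Q\log(1+\varphi_{V_n})$. Replace $\hat v_{n,j}$ by zero where its modulus exceeds $\beta_n^{-1/4}$, and then take a Fejér mean of high order. By Lemma 2 a) and c), this yields real finitely supported functions $w_{n,j}$ with
$$\|w_{n,j}-v_{n,j}\|_2\to0,\qquad\|w_{n,j}\|_\infty\to0,\qquad\|\hat w_{n,j}\|_\infty\le\beta_n^{-1/4}.$$
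We may therefore assume that
$$S_n=\sum_{j\le J}\sum_tw_{n,j}(t)U_tD_j,\qquad s_n^2=\sum_{j\le J}\|w_{n,j}\|_2^2\le C.$$

**Step 2.** Let $\Lambda_n$ and $Y_n$ be given by Lemma 1 for $V_n,\delta_n,\beta_n$. Put
$$b_j(t)=E[U_tD_j\mid\mathcal M_{t^-}\vee\sigma(Y_n)],$$
and for $r\in\mathbb Z^m$ put
$$A(r)=\sum_{j\le J}\sum_tw_{n,j}(t-r)b_j(t),\qquad B(r)=\sum_{j\le J}\sum_tw_{n,j}(t-r)^2b_j(t)^2.$$
By Parseval's identity and (4),
$$\sum_rE[A(r)^2+B(r)]\le C\beta_n^{-1/2}\sum_{j\le J}\sum_tEb_j(t)^2\le C\beta_n^{1/2}|\Lambda_n|.$$
Hence there is a non-random $r=r_n\in\Lambda_n$ with
$$E[A(r)^2+B(r)]\le C\beta_n^{1/2}\to0.\tag{6}$$

**Step 3.** The finitely many nonzero variables
$$d_t=\sum_{j\le J}w_{n,j}(t-r)\,(U_tD_j-b_j(t))$$
are martingale differences for the filtration $\mathcal M_t\vee\sigma(Y_n)$, and $U_rS_n=\sum_td_t+A(r)$. Since the $D_j$ are bounded, $\sum_td_t^2\le C$ and $\max_t|d_t|\to0$ uniformly on the probability space.

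Let $d_t^0$ be defined like $d_t$, but without the terms $b_j(t)$. Then $\sum_t(d_t-d_t^0)^2\le JB(r)$. Moreover,
$$\sum_t(d_t^0)^2-s_n^2=U_r\sum_{j,k\le J}\sum_tw_{n,j}(t)w_{n,k}(t)\,U_t(D_jD_k-E[D_jD_k]),$$
which tends to $0$ in $L^2$ by (3). Together with (6), this gives $\sum_td_t^2-s_n^2\to0$ in probability.

Following McLeish [16], put $G_n=\prod_t(1+iud_t)$. Then $|G_n|\le C$ and $E[G_n\mid Y_n]=1$. Since $e^{ix}=(1+ix)\exp(-x^2/2+O(|x|^3))$ for small $x$, we obtain
$$e^{iuU_rS_n}-e^{-u^2s_n^2/2}G_n\to0\quad\text{in }L^1.$$
Multiply by $e^{ivY_n(r)}$ and take expectations. As $Y_n(r)-U_rV_n=\delta_nZ_r\to0$ in probability, (5) follows for the pair $(U_rS_n,U_rV_n)$. This pair has the same law as $(S_n,V_n)$. ∎

The converse statements use Poisson noise. Let $\Pi_p$ be the random signed measure that puts independent symmetric masses $\pm p^{-1/2}$ at the points of a Poisson process on $T$ with intensity $p\lambda$. For real $b\in L^2(\lambda)$ the integral $\int b\,d\Pi_p$ is centered, has variance $\|b\|_2^2$, and satisfies
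$$E\exp\Big(iu\int b\,d\Pi_p\Big)=\exp\Big(-p\int\big(1-\cos(ub/\sqrt p)\big)\,d\lambda\Big).\tag{7}$$
Since $p(1-\cos(ub/\sqrt p))\le\min(2p,u^2b^2/2)$, the integral tends to $0$ in probability as $p\to0$.

If $\hat a=\sqrt f$, the field $X(t)=\int a(s-t)\,\Pi_p(ds)$ is regular and has spectral density $f$. For this field $\zeta(g)=\int b\,d\Pi_p$, where $\hat b=g\sqrt f$.

*Proof of Theorem 3.* Take the sets $E_n$ from Lemma 3 and write
$$\zeta(g_n)=S_n+V_n,\qquad V_n=\zeta(g_n\mathbf 1_{E_n}).$$
By Theorem 2, $S_n\Longrightarrow N(0,1-\kappa)$ for every regular field with spectral density $f$.

a) As in [11], we add independent fields that are rarely large. Choose $n_1<n_2<\dots$ so that $\int_{E_{n_i}}|g_{n_j}|^2dF\le2^{-i}$ for $i>j$. The symmetric sets
$$B_j=E_{n_j}\setminus\bigcup_{i>j}E_{n_i},\qquad j\ge1,$$
are disjoint, and $\int_{E_{n_j}\setminus B_j}|g_{n_j}|^2dF\le2^{-j}$. Let $B_0$ be the complement of their union. Put
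$$X(t)=\sum_{j\ge0}\int a_j(s-t)\,\Pi^{(j)}_{p_j}(ds),\qquad\hat a_j=\sqrt f\,\mathbf 1_{B_j},$$
with independent noises and $p_0=1$. This field is regular and has spectral density $f$, whatever the $p_j$ are.

The variable $\zeta(g_{n_j}\mathbf 1_{B_j})$ is the integral of a fixed function against the $j$-th noise. Choose $p_j$ so small that its modulus exceeds $1/j$ with probability at most $1/j$. Then $V_{n_j}\to0$ in probability, which proves a).

b) The density $\varphi_{V_n}$ is the periodization of $|g_n|^2f\mathbf 1_{E_n}$. The contribution of $\{|\xi|>L\}$ has uniformly small $L^1$-norm when $L$ is large. The Lebesgue measure of $E_n\cap\{f>0,\ |\xi|\le L\}$ tends to $0$, because $F(E_n)\to0$. So $\varphi_{V_n}\to0$ in measure.

These densities are bounded in $L^1$, so the functions $\log(1+\varphi_{V_n})$ are uniformly integrable. Thus $V_n$ is narrow-band. Since $EV_n^2\to\kappa$, we can pass to a further subsequence along which $V_n\Longrightarrow\nu$, and $\nu$ has second moment at most $\kappa$. It remains to apply (5) with $u=v$. ∎

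*Proof of Theorem 1.* Theorem 2 with $V_n=0$ shows that b) implies a).

Assume a), and apply it to the field built from $\Pi_1$. Then $\zeta(g_n)=\int b_n\,d\Pi_1$ with $\|b_n\|_2=1$. By (7),
$$\int\big(\tfrac12b_n^2-1+\cos b_n\big)\,d\lambda\to0.$$
The integrand is nonnegative, and on $\{|b_n|>\varepsilon\}$ it is at least $c_\varepsilon b_n^2$ with $c_\varepsilon>0$. Hence $\|b_n\mathbf 1_{\{|b_n|>\varepsilon\}}\|_2\to0$ for each $\varepsilon>0$. For any $a'\in L^1\cap L^2$ and any $t$,
$$\Big|\int b_n(s)a(s-t)\,\lambda(ds)\Big|\le\|a-a'\|_2+\varepsilon\|a'\|_1+\|a'\|_2\,\|b_n\mathbf 1_{\{|b_n|>\varepsilon\}}\|_2.$$
The left side equals $|\operatorname{Cov}(\zeta(g_n),X(t))|$. Letting $n\to\infty$, then $\varepsilon\to0$, then $a'\to a$, we obtain (N).

If (L) failed, some subsequence would have a positive defect. Theorem 3 a) would then contradict a). ∎

### 4.4. Non-random sampling

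In this subsection $T=\mathbb Z^m$.

**Lemma 4.** *Let $X$ be regular, and let $w_n$ be real finitely supported weights such that*
$$\|w_n\|_\infty\to0,\qquad\sum_tw_n(t)w_n(t+h)\to c\,\mathbf 1_{\{h=0\}}\quad(h\in\mathbb Z^m).\tag{8}$$
*If the functions $|\hat w_n|^2(1+f)$ are uniformly integrable, then $\sum_tw_n(t)(X(t)-\mu)\Longrightarrow N(0,c\sigma^2)$.*

*Proof.* The set $\{|\hat w_n|>L\}$ has measure at most $CL^{-2}$, so (L) holds. By (8) and uniform integrability, $|\hat w_n|^2\to c$ weakly in $L^1(Q)$. Also $\hat w_n(\xi)e(-t_n\cdot\xi)\to0$ weakly in $L^2(Q)$ for any sequence $t_n$. Integrate both functions against $\min(f,M)$. The error caused by this truncation of $f$ is small for large $M$, uniformly in $n$. Hence the variances tend to $c\sigma^2$, and (N) holds. Apply Theorem 2. ∎

**Corollary 1.** *Let $1<p<\infty$ and $q=2p/(p-1)$. Let $A_n\subset\mathbb Z^m$ have cardinality $k_n\to\infty$, and suppose that $|A_n\cap(A_n+h)|=o(k_n)$ for each $h\ne0$. Then*
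$$k_n^{-1/2}\sum_{t\in A_n}(X(t)-\mu)\Longrightarrow N(0,\sigma^2)$$
*for every regular field with $f\in L^p$ if and only if $\|\hat{\mathbf 1}_{A_n}\|_q=O(k_n^{1/2})$.*

*Proof.* Put $w_n=k_n^{-1/2}\mathbf 1_{A_n}$. Hölder's inequality gives
$$\int_E|\hat w_n|^2(1+f)\le\|\hat w_n\|_q^2\,\|(1+f)\mathbf 1_E\|_p,$$
so Lemma 4 proves sufficiency.

Conversely, a Gaussian field with a spectral density is a moving average of white noise, and so it is regular. The CLT for these fields forces $\sup_n\int|\hat w_n|^2f<\infty$ for every even $f\ge0$ in $L^p$. The functions $|\hat w_n|^2$ are even, so the Banach–Steinhaus theorem bounds them in $L^{q/2}$. ∎

**Example 4.** The case $p=2$ is that of square-summable covariances. The condition then says that $a+b=c+d$ has $O(k_n^2)$ solutions in $A_n$. This holds for $A_n=\{1^r,\dots,n^r\}$ with any integer $r\ge3$ (see [21]). For the squares, $\|\hat{\mathbf 1}_{A_n}\|_q=O(n^{1/2})$ exactly when $q<4$ [26]. So the CLT along the squares holds for all regular sequences with $f\in L^p$ exactly when $p>2$.

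The next statement removes the randomness from the statistic of [7] without changing the windows or the sample sizes.

**Corollary 2.** *Let $T_n\subset\mathbb Z^m$ be finite sets with $|T_n|\to\infty$, let $k_n\to\infty$, and let $M_n$ be the average of $X$ over $T_n$. There are non-random points $\tau_{n,i}\in T_n$ such that*
$$k_n^{-1/2}\sum_{i=1}^{k_n}(X(\tau_{n,i})-M_n)\Longrightarrow N(0,\sigma^2)$$
*for every regular field with $\int f\log^+f<\infty$. If $k_n^{1/2}(M_n-\mu)\to0$ in probability, then $M_n$ may be replaced by $\mu$.*

*Proof.* First take the points independent, with the uniform law $\pi_n$ on $T_n$. The weights are $w_n=k_n^{-1/2}\sum_iy_i$, where $y_i=\mathbf 1_{\{\tau_{n,i}\}}-\pi_n$. We have
$$E\sum_tw_n(t)^4\le k_n^{-1}+3|T_n|^{-1}.$$
The sum $\sum_ty_i(t)y_j(t+h)$ equals $\mathbf 1_{\{h=0\}}+O(|T_n|^{-1})$ for $i=j$. For $i\ne j$ it is centered, has variance at most $|T_n|^{-1}$, and is uncorrelated with the sums for other unordered pairs. Thus (8) holds in probability, with $c=1$.

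By Hoeffding's lemma, $E\exp(|\hat w_n(\theta)|^2/8)\le\sqrt2$ for each $\theta$. So $\int_Q\exp(|\hat w_n|^2/8)\le3$ with probability at least $\frac12$. We can therefore fix points for which this bound and (8) both hold.

Apply the inequality $xy\le e^x+y\log^+y$ with $x=|\hat w_n|^2/16$ and $y=1+f$. It gives the uniform integrability required in Lemma 4. The last assertion follows from Slutsky's theorem. ∎

### 4.5. Invariance principle

Let $T=\mathbb Z$ and $\alpha\in\mathbb R$. Let $Z_n$ be the complex-valued broken line on $[0,1]$ with
$$Z_n(k/n)=n^{-1/2}\sum_{t=1}^ke(\alpha t^2)(X(t)-\mu),\qquad k=0,\dots,n.$$
Recall that $\alpha$ is *badly approximable* if $\inf_{q\in\mathbb N}q\operatorname{dist}(q\alpha,\mathbb Z)>0$. An example is $\alpha=\sqrt2$. The role of this condition for quadratic exponential sums was found by Hardy and Littlewood [10].

**Theorem 4.** *Let $W_1,W_2$ be independent standard Wiener processes. The convergence*
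$$Z_n\Longrightarrow\frac{\sigma}{\sqrt2}(W_1+iW_2)\quad\text{in }C([0,1];\mathbb C)$$
*holds for every regular sequence with finite variance if and only if $\alpha$ is badly approximable.*

*Proof.* Let $\alpha$ be badly approximable. As in [19], tightness will come from the Carleson–Hunt theorem. We use it in the form of Montgomery's maximal large sieve [17]: if the points $\theta_s$ are $\delta$-separated modulo 1, then
$$\sum_s\max_{k\le N}\Big|\sum_{r=1}^ka_re(r\theta_s)\Big|^2\le C(N+\delta^{-1})\sum_{r=1}^N|a_r|^2.$$

For any complex stationary sequence $Y$,
$$\sum_{t=1}^ke(\alpha t^2)Y(s+t)=e(\alpha s^2)\sum_{r=s+1}^{s+k}e(\alpha r^2)Y(r)\,e(-2\alpha sr).$$
The points $\theta_s=-2\alpha s$, $1\le s\le n$, are $(c/n)$-separated for some $c>0$. Apply the large sieve with $N=2n$, take expectations and divide by $n$. This gives
$$E\max_{k\le n}\Big|\sum_{t=1}^ke(\alpha t^2)Y(t)\Big|^2\le Cn\,E|Y(0)|^2,\tag{9}$$
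where $C$ depends only on $\alpha$.

Suppose first that $X(0)-\mu$ is a finite linear combination of the $U_sD_j$. Then the sums are combinations of finitely many martingales with bounded increments. Their fourth moments over an interval of length $l$ are $O(l^2)$, so $Z_n$ is tight. By (1) and (9), tightness extends to every regular sequence.

Up to a term tending to $0$ in probability, a real linear functional of finitely many values of $Z_n$ is a linear statistic with weights
$$w_n(t)=n^{-1/2}\operatorname{Re}\big(\psi(t/n)e(\alpha t^2)\big),\qquad 1\le t\le n,$$
where $\psi$ is a complex step function. Weyl's equidistribution theorem gives (8) with $c=\frac12\int_0^1|\psi|^2$. Inequality (9) for $Y(t)=e(\theta t+\phi)$, with $\phi$ uniform on $[0,1]$, shows that $\sup_n\|\hat w_n\|_\infty<\infty$. Lemma 4 now identifies the finite-dimensional limits.

Conversely, let $\alpha$ not be badly approximable. For each $L\in\mathbb N$ there are integers $q\ge1$ and $a$ with $2\alpha q=a+\beta$ and $q|\beta|\le1/(12L^2)$. Put $n=2qL$ and write
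$$e(\alpha t^2)=e\Big(\frac{at^2}{2q}\Big)\,e\Big(\frac{\beta t^2}{2q}\Big).$$
The first factor has period $2q$. The second has real part at least $\frac12$ for $1\le t\le n$. So the sum over each residue class modulo $2q$ has modulus at least $L/2$. Parseval's identity modulo $2q$ gives
$$\sup_\theta\ \frac1n\Big|\sum_{t=1}^ne(\alpha t^2+\theta t)\Big|^2\ge\frac L4.$$
By the Banach–Steinhaus theorem, $E|Z_n(1)|^2$ is unbounded for some integrable spectral density, which we may symmetrize. For the Gaussian sequence with this density, $Z_n(1)$ is not tight. ∎

## 5. Integrals over convex sets

Let $T=\mathbb R^m$, $m\ge2$. Let $K$ be a convex body whose boundary is infinitely smooth and has positive Gaussian curvature. Denote by $G(\xi)$ the curvature at the point with outer normal $\xi/|\xi|$; for the unit ball $G\equiv1$. Put
$$S_R=R^{-(m-1)/2}\int_{RK}(X(t)-\mu)\,dt,\qquad s^2=\frac1{2\pi^2}\int\frac{F(d\xi)}{G(\xi)\,|\xi|^{m+1}}\in(0,\infty].$$

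Lower bounds of surface order for mean square fluctuations go back to Beck [1]. Fields with variance of this order arise in the theory of Coulomb systems. The CLTs for them in [15] and [14] assume decay of the truncated correlations of all orders. Here regularity suffices.

**Theorem 5.** *Let $X$ be a regular field on $\mathbb R^m$, $m\ge2$, and let $K$ be as above. Then $\operatorname{Var}S_R\to s^2$ as $R\to\infty$, and:*

*a) if $s<\infty$, then $S_R\Longrightarrow N(0,s^2)$;*

*b) if $s=\infty$, then $\sup_aP\{|S_R-a|\le L\}\to0$ for every $L$.*

We begin with a lemma that verifies (N).

**Lemma 5.** *Let $\psi$ be real and continuously differentiable on an open subset of $\mathbb R^m$ of full measure. Suppose that $\nabla\psi$ takes each value on a null set. Then, for $\phi\in L^1(\mathbb R^m)$,*
$$\sup_t\Big|\int\phi(\xi)\,e(R\psi(\xi)-t\cdot\xi)\,d\xi\Big|\to0,\qquad R\to\infty.$$

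*Proof.* We may assume that $\phi$ is continuous, with compact support in the open set. For fixed $y$, substitute $\xi+y/R$ for $\xi$. The integral becomes
$$\int\phi(\xi)\,e(R\psi(\xi)-t\cdot\xi)\,e\big(y\cdot(\nabla\psi(\xi)-t/R)\big)\,d\xi+o(1),$$
uniformly in $t$. Average over a centered normal vector $y$. For every $M$, this bounds the upper limit of the supremum by
$$\sup_z\int|\phi(\xi)|\exp(-M|\nabla\psi(\xi)-z|^2)\,d\xi.$$
The bound tends to $0$ as $M\to\infty$, because the image of $|\phi|\,d\xi$ under $\nabla\psi$ is a finite measure without atoms. ∎

*Proof of Theorem 5.* We have $S_R=\zeta(g_R)$ with $g_R(\xi)=R^{(m+1)/2}\hat{\mathbf 1}_K(R\xi)$. Let $H(\xi)=\max_{x\in K}x\cdot\xi$. The asymptotic formula of Herz [12] gives $|g_R(\xi)|\le C|\xi|^{-(m+1)/2}$ uniformly in $R$. It also gives, for each $\xi\ne0$,
$$g_R(\xi)=a(\xi)e(RH(\xi))+\overline{a(-\xi)}\,e(-RH(-\xi))+o(1),\qquad|a(\xi)|^2=\frac{1}{4\pi^2G(\xi)|\xi|^{m+1}}.$$

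Let $\chi$ be a fixed transfer function for which
$$s^2(\chi):=\frac1{2\pi^2}\int\frac{|\chi(\xi)|^2\,F(d\xi)}{G(\xi)\,|\xi|^{m+1}}<\infty.$$
The functions $\chi g_R$ have a common majorant in $L^2(F)$. Thus (L) holds, and the term $o(1)$ is negligible in $L^2(F)$.

The vector $\nabla H(\xi)$ is the boundary point with outer normal $\xi/|\xi|$. Its level sets are rays, which are null sets since $m\ge2$. So Lemma 5 gives (N).

The cross term in $\int|\chi g_R|^2dF$ has the phase $R(H(\xi)+H(-\xi))$. It tends to $0$ by the Riemann–Lebesgue lemma along rays. Hence the variance tends to $s^2(\chi)$, and Theorem 2 yields
$$\zeta(\chi g_R)\Longrightarrow N(0,s^2(\chi)).\tag{10}$$
If $s<\infty$, take $\chi=1$. This proves a) and the convergence of the variances.

Now let $s=\infty$. Taking $\chi=\mathbf 1_{\{|\xi|>\rho\}}$ and letting $\rho\to0$ shows that $\operatorname{Var}S_R\to\infty$.

Let $h_1,h_1',\dots,h_m,h_m'$ be independent and uniform on $\{1,\dots,M\}^m$, and let $E_h$ denote averaging over them. For any real random variable $S$, homogeneity and the Cauchy–Schwarz inequality give
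$$|Ee^{iuS}|^2\le E\big|E_he^{iuU_{h_1}S}\big|^2\le E_h\big|E\exp\big(iu(U_{h_1}-U_{h_1'})S\big)\big|.$$
Iterating $m$ times, we obtain
$$|Ee^{iuS_R}|^{2^m}\le E_h\big|Ee^{iu\zeta(\chi_hg_R)}\big|,\qquad\chi_h(\xi)=\prod_{j=1}^m\big(e(h_j\cdot\xi)-e(h_j'\cdot\xi)\big).$$
Since $|\chi_h(\xi)|^2=O(|\xi|^{2m})$ near $0$, we have $s(\chi_h)<\infty$. By (10),
$$\limsup_{R\to\infty}|Ee^{iuS_R}|^{2^m}\le E_h\exp(-u^2s^2(\chi_h)/2).\tag{11}$$

The function $|\chi_h|^2-2^m$ is a linear combination, with fixed coefficients, of exponentials whose frequencies tend to infinity in probability as $M\to\infty$. By the Riemann–Lebesgue lemma, for each $\rho>0$,
$$s^2(\chi_h)\ge s^2(\chi_h\mathbf 1_{\{|\xi|>\rho\}})\to2^ms^2(\mathbf 1_{\{|\xi|>\rho\}})\quad\text{in probability}.$$
The limit is arbitrarily large for small $\rho$. So (11) gives $Ee^{iuS_R}\to0$ for every $u\ne0$. Assertion b) follows from Esseen's inequality
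$$\sup_aP\{|S_R-a|\le L\}\le C_L\int_{-1}^1|Ee^{iuS_R}|\,du.\qquad∎$$

**Corollary 3.** *Let $m\ge2$. Let $\eta$ be a stationary, locally square-integrable point process or random measure on $\mathbb R^m$, generated by a regular group. If $\operatorname{Var}\eta(RK)=O(R^{m-1})$, then $R^{-(m-1)}\operatorname{Var}\eta(RK)$ has a limit $s^2$, and*
$$R^{-(m-1)/2}\big(\eta(RK)-E\eta(RK)\big)\Longrightarrow N(0,s^2).$$
*Otherwise these variables satisfy conclusion b) of Theorem 5.*

*Proof.* Let $\Gamma$ be the Bartlett spectral measure of $\eta$ (see [6], Ch. 8). It is translation bounded, and $\operatorname{Var}\int\phi\,d\eta=\int|\hat\phi|^2d\Gamma$ for bounded rapidly decreasing $\phi$.

Put $\phi_0(x)=e^{-\pi|x|^2}$ and $X(t)=\int\phi_0(x-t)\,\eta(dx)$. This field is regular, and $F=\hat\phi_0^{\,2}\,\Gamma$. The variables in the statement are $\zeta(g_R/\hat\phi_0)$. Since $\int\min(1,|\xi|^{-m-1})\,\Gamma(d\xi)<\infty$, the preceding proof applies with every $\chi$ divided by $\hat\phi_0$. ∎

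**Remark 1.** The geometry and the order of the variance both matter. Normalize the integrals by their standard deviations. For $RK$ with $s=\infty$, and for the cubes $[0,R]^m$ whenever the variance tends to infinity, the transfer functions tend to $0$ almost everywhere. So (L) fails. By Theorem 1, the CLT then fails for some regular field with the same spectral density.

**Remark 2.** If $\psi$ is even and satisfies the assumptions of Lemma 5, Theorem 2 gives $\zeta(\cos2\pi R\psi)\Longrightarrow N(0,\sigma^2/2)$ for every regular field. For $\psi(\xi)=|\xi|$, $m\ge2$, this variable is the solution of the wave equation at the origin at time $R$, with initial displacement $X-\mu$ and zero initial velocity. For convergence to equilibrium under conditions on the mixing rate, see [8].

## APPENDIX

## A. Ergodicity is not sufficient

Pairwise independent counterexamples to the CLT for ordinary sums are well known; see [4] and the references there. The next theorem gives one for every choice of weights. In particular, no non-random choice of the points in Corollary 2 works for all ergodic fields. Category arguments for the failure of the CLT were used by Volný [23].

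**Theorem 6.** *Let $w_n$ be arbitrary real finitely supported weights on $\mathbb Z^m$. There is a weakly mixing homogeneous field with pairwise independent symmetric values $\pm1$ for which $S_n=\sum_tw_n(t)X(t)$ does not converge in distribution to $N(0,1)$.*

These fields have $f\equiv1$. By approximation in $\ell^2$, the theorem therefore covers all linear statistics.

*Proof.* **Step 1.** Let $\mathcal K$ be the compact space of laws of homogeneous uncorrelated $\pm1$-valued fields that are invariant under $X\mapsto-X$. The weakly mixing laws form a $G_\delta$ subset $\mathcal K_0$. Indeed, ergodicity is a $G_\delta$ property, and $P$ is weakly mixing exactly when $P\times P$ is ergodic.

The set $\mathcal K_0$ is dense. Given a field $X$ with law in $\mathcal K$, attach to each $s\in\mathbb Z^m$ an independent copy $X_s$ and an independent uniform label. Let $c(t)$ be the point of $t+[-R,R]^m$ with the largest label. The field $X_{c(t)}(t)$ is finitely dependent, its law lies in $\mathcal K$, and it converges in law to $X$ as $R\to\infty$.

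Suppose that the CLT holds on all of $\mathcal K_0$. For independent signs it says that $\prod_t\cos(uw_n(t))\to e^{-u^2/2}$ locally uniformly. Hence $\|w_n\|_\infty\to0$ and $\|w_n\|_2\to1$.

Fix $\varepsilon>0$ and a finite set $\mathcal U\subset\mathbb Q$. By Baire's theorem there are $n_0$ and a nonempty open set $\mathcal O\subset\mathcal K$ on which
$$|Ee^{iuS_n}-e^{-u^2/2}|\le\varepsilon,\qquad n\ge n_0,\ u\in\mathcal U.\tag{12}$$

**Step 2.** Take $P_0\in\mathcal O$ and a large integer $p$. Let $y$ be the restriction to $\Delta=\{0,\dots,p-1\}^m$ of a field with law $P_0$. Let $v$ be uniform on $\Delta$, and let $Z$ be any field with law in $\mathcal K$. Take $y,v,Z$ independent and define
$$X(ps+r-v)=y(r)Z(s),\qquad r\in\Delta,\ s\in\mathbb Z^m.$$
The law of $X$ lies in $\mathcal K$. On each fixed finite set it differs from $P_0$ by $O(1/p)$ in total variation, uniformly in $Z$. We fix $p$ so that it lies in $\mathcal O$ for all $Z$. Now
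$$S_n=\sum_sa(s)Z(s),\qquad a(s)=\sum_{r\in\Delta}y(r)w_n(ps+r-v).$$
Put $b=\sum_sa(s)^2$. Then $b\le C$, $Eb=\|w_n\|_2^2\to1$, and $\|a\|_\infty\to0$ uniformly in $(y,v)$.

**Step 3.** Let $J_0$ be the Bessel function. There are finitely many functions $\theta\mapsto J_0(u|\hat a(\theta)|/2)$, indexed by $u\in\mathcal U$ and by the values of $(y,v)$. They are bounded by 1. So $Q$ can be partitioned into at most $M$ cells on which each of them oscillates by at most $\varepsilon$, where $M$ does not depend on $n$.

Independently of $(y,v)$, choose $\theta_1$ uniformly in $Q$, and then $\theta_2$ uniformly in the cell of $\theta_1$. Let $\phi_1,\phi_2$ be independent uniform phases. For $l=0,1,2$ let $Z$ consist of conditionally independent signs with conditional means
$$h_l(s)=\frac12\sum_{i=1}^l\cos2\pi(s\cdot\theta_i+\phi_i).$$
Each $\theta_i$ is uniform, so these three fields have laws in $\mathcal K$. Given $y,v$, the frequencies and the phases, the characteristic function of $S_n$ is
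$$\exp\Big(iu\sum_sa(s)h_l(s)-\frac{u^2}2\sum_sa(s)^2(1-h_l(s)^2)\Big)+o(1).$$

The function $h_l^2-l/8$ is a combination of cosines with frequencies $2\theta_i$ and $\theta_1\pm\theta_2$. Each of these frequencies has density at most $M$ on the torus. Since $\sum_sa(s)^4\to0$, Parseval's identity gives $\sum_sa(s)^2h_l(s)^2-lb/8\to0$ in probability. Averaging over the phases, we get
$$Ee^{iuS_n}=E\Big[A^{8-l}\prod_{i=1}^lB_i\Big]+o(1),\qquad A=e^{-u^2b/16},\quad B_i=J_0(u|\hat a(\theta_i)|/2).$$

By (12), all three expectations are within $\varepsilon+o(1)$ of $e^{-u^2/2}$. Their combination with coefficients $1,-2,1$ equals $E[A^6(A-B_1)(A-B_2)]$. Since $|B_1-B_2|\le\varepsilon$, it follows that
$$E[A^6(A-B_1)^2]\le6\varepsilon+o(1),\qquad|EA^8-e^{-u^2/2}|\le\varepsilon+o(1).$$

**Step 4.** Put $\rho=|\hat a(\theta_1)|/2$. Let $\varepsilon\to0$ and $\mathcal U\uparrow\mathbb Q$, each time choosing $n$ large enough. The pairs $(b,\rho)$ are tight, because $4E\rho^2=Eb\to1$. A limit pair satisfies, for all rational $u$ and hence for all real $u$,
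$$J_0(u\rho)=e^{-u^2b/16}\ \text{ a.s.},\qquad Ee^{-u^2b/2}=e^{-u^2/2}.$$
Since $J_0$ has real zeros, the first identity forces $\rho=0$, and then $b=0$. This contradicts the second identity. ∎

## References

[1] J. Beck, Irregularities of distribution. I. Acta Math. 159 (1987), 1–49.

[2] M. Björklund, Completely positive entropy and Fourier central limit theorems for stationary random measures. arXiv:2608.22342 (2026).

[3] R. C. Bradley, Introduction to strong mixing conditions, Vols. 1–3. Kendrick Press, Heber City (2007).

[4] R. C. Bradley, A. R. Pruss, A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. Stochastic Process. Appl. 119 (2009), 3300–3318.

[5] G. Cohen, J.-P. Conze, The CLT for rotated ergodic sums and related processes. Discrete Contin. Dyn. Syst. 33 (2013), 3981–4002.

[6] D. J. Daley, D. Vere-Jones, An introduction to the theory of point processes, Vol. I, 2nd ed. Springer, New York (2003).

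[7] Yu. Davydov, A. Tempelman, Randomized limit theorems for stationary ergodic random processes and fields. arXiv:2201.08981 (2022).

[8] T. V. Dudnikova, A. I. Komech, N. E. Ratanov, Yu. M. Suhov, On convergence to equilibrium distribution, II. The wave equation in odd dimensions, with mixing. J. Stat. Phys. 108 (2002), 1219–1253.

[9] M. I. Gordin, The central limit theorem for stationary processes. Soviet Math. Dokl. 10 (1969), 1174–1176.

[10] G. H. Hardy, J. E. Littlewood, Some problems of Diophantine approximation. II. Acta Math. 37 (1914), 193–239.

[11] N. Herrndorf, Stationary strongly mixing sequences not satisfying the central limit theorem. Ann. Probab. 11 (1983), 809–813.

[12] C. S. Herz, Fourier transforms related to convex sets. Ann. of Math. 75 (1962), 81–92.

[13] B. Kamiński, The theory of invariant partitions for $\mathbb Z^d$-actions. Bull. Acad. Polon. Sci. Sér. Sci. Math. 29 (1981), 349–362.

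[14] M. Krishnapur, D. Yogeshwaran, Stationary random measures: covariance asymptotics, variance bounds and central limit theorems. Preprint (2024).

[15] Ph. A. Martin, T. Yalcin, The charge fluctuations in classical Coulomb systems. J. Stat. Phys. 22 (1980), 435–463.

[16] D. L. McLeish, Dependent central limit theorems and invariance principles. Ann. Probab. 2 (1974), 620–628.

[17] H. L. Montgomery, Maximal variants of the large sieve. J. Fac. Sci. Univ. Tokyo Sect. IA Math. 28 (1982), 805–812.

[18] M. Peligrad, S. Utev, Central limit theorem for stationary linear processes. Ann. Probab. 34 (2006), 1608–1622.

[19] M. Peligrad, W. B. Wu, Central limit theorem for Fourier transforms of stationary processes. Ann. Probab. 38 (2010), 2009–2022.

[20] V. A. Rokhlin, Ya. G. Sinai, Construction and properties of invariant measurable partitions. Dokl. Akad. Nauk SSSR 141 (1961), 1038–1041.

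[21] C. M. Skinner, T. D. Wooley, Sums of two $k$th powers. J. Reine Angew. Math. 462 (1995), 57–68.

[22] A. Tempelman, Randomized multivariate central limit theorems for ergodic homogeneous random fields. Stochastic Process. Appl. 143 (2022), 89–105.

[23] D. Volný, On limit theorems and category for dynamical systems. Yokohama Math. J. 38 (1990), 29–35.

[24] D. Volný, M. Woodroofe, O. Zhao, Central limit theorems for superlinear processes. Stoch. Dyn. 11 (2011), 71–80.

[25] M. Yor, Entropie d'une partition, et grossissement initial d'une filtration. In: Grossissements de filtrations: exemples et applications. Lecture Notes in Math. 1118, Springer, Berlin (1985), 45–58.

[26] Z. Zalcwasser, Sur les polynômes associés aux fonctions modulaires $\vartheta$. Studia Math. 7 (1938), 16–35.
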